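# Saturation Exponents for Learned Filter Priors on Piecewise Polynomial Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the loss in bilevel learning of a denoising model can be reduced by adding filters of bounded size. The images live on a $d$-dimensional grid and are piecewise polynomial of degree less than $k$, with small edge density $\rho$ and regions of arbitrary size. The noise is Gaussian with standard deviation $\sigma$, and the lower-level problem is solved globally. If $\sigma$ is below a fixed power of $\rho$, the best $\ell_p$ model, $0<p\le1$, has worst-case mean squared error $\sigma^2\rho^\alpha$ up to logarithmic factors, where $\alpha=\min\{1,d(2-p)/(2+2(k-1)p)\}$. Allowing an arbitrary convex function of the patches gives the same exponent as $p=1$. For planar piecewise affine images the convex exponent is thus $1/2$, whatever the number of filters. In contrast, the $\ell_{1/2}$ model with second differences and one image-independent parameter is minimax optimal, up to logarithmic factors, for planar piecewise smooth images of every smoothness up to two.

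**Key words.** bilevel optimization, image denoising, analysis prior, nonconvex regularization, saturation, minimax rate

**AMS subject classifications.** 68U10, 62G08, 49N45, 41A15

## 1. Introduction.

Many variational denoising models apply small filters to an image and penalize the responses. Bilevel optimization makes it possible to learn such models from examples. Once the learning problem can be solved accurately, the question becomes how small its optimal value can be.

Kunisch and Pock [12, section 5.2] met this question in their experiments. Their $\ell_1$ model improved when higher-order filters were added to the total variation, and then almost stopped improving. They conjectured that the cause lies in the model itself and that other filters would not remove it. Their nonconvex $\ell_{1/2}$ model was clearly better, particularly at low noise levels, and they left its analysis open. Later experiments with learned filters also show saturation of convex models [18] and an advantage for nonconvex potentials [6, 10].

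We prove a quantitative form of this conjecture in a standard image model, and find the saturation exponent for every $p\in(0,1]$. Consider bounded images that are piecewise polynomial of degree less than $k$ and have small edge density $\rho$. Regions may be as small as one pixel. Suppose that $\sigma$ is at most a fixed power of $\rho$ and that the lower-level problem is minimized globally. Up to logarithmic factors, the smallest worst-case error over all $\ell_p$ filter banks of a given size $L>k$ is

$$\sigma^2\rho^{\alpha},\qquad \alpha=\min\Big\{1,\ \frac{d(2-p)}{2+2(k-1)p}\Big\}. \tag{1.1}$$

No estimator can improve on the order $\sigma^2\rho$. The result has three parts.

(i) The exponent (1.1) is attained by finite differences with a single weight. More filters cannot improve it, unless their size grows like a power of $1/\rho$.

(ii) The bound for $p=1$ holds for every prior obtained by summing a convex function over all patches. For planar piecewise affine images and every $\sigma\le1$, such priors lose at least a factor of order $\min(1/\sigma,1/\rho)^{1/2}$.

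(iii) In the plane, the $\ell_{1/k}$ model with differences of order $k$ is minimax optimal, up to logarithms, on piecewise Hölder images of every smoothness $s\le k$. Its weight depends only on the noise level and the grid size.

Sharp rates have previously been studied for particular regularizers. Hütter and Rigollet [11] showed that total variation is nearly optimal for piecewise constant images when $d\ge2$. Zhang [19] obtained sharp rates on partitions into squares. Sadhanala et al. [15] analyzed the $\ell_1$-norm of higher-order differences, and for $p=1$ our upper bound is a variant of these results. The closest lower bound is due to Fan and Guan [9], who proved that one-dimensional total variation has error at least of order $\sigma^2\rho^{1/2}/\log^5 n$; see [3] for a counterpart in compressed sensing. We borrow their plan of testing small weights on smooth signals and large weights on short segments. The new difficulty is that the regularizer is arbitrary.

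Lower bounds for entire families of penalties are known in regression [4, 20], for permutation-invariant or separable penalties. Nikolova [14] studied the edges of minimizers of nonconvex models. Wavelet and tree methods [8, 5] adapt to piecewise polynomials, but they use building blocks of all sizes.

Section 2 states the problem. Section 3 contains the upper bounds, and section 4 the lower bounds, first for $p<1$ and then for convex priors. Section 5 combines them and compares the models of [12]. A multiscale estimate is proved in the appendix.

## 2. Preliminaries.

Fix integers $d,k\ge1$ and $L\ge k+1$, and let $0<p\le1$. Let $\Omega=\{1,\dots,N\}^d$, where $N\ge L$ is a power of two. Put $n=N^d$ and $m=L^d$. A *window* is a cube $W\subset\Omega$ of side $L$, and $x_W\in\mathbb R^m$ is the restriction of $x$ to $W$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_S=\|1_Sx\|$.

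The data are $f=g+\sigma z$, where $z$ is standard Gaussian and $0<\sigma\le1$. For a distribution $\pi$ of clean images, the learning problem is

$$\begin{cases}\displaystyle\inf_{\Phi\in\mathcal A}\ \mathcal E(\Phi,\pi)=\frac1n\,\mathbb E\,\|x_\Phi(f)-g\|^2\\[2mm] \displaystyle\text{subject to } x_\Phi(f)\in\arg\min_x\ R(x)+\frac12\|x-f\|^2,\qquad R(x)=\sum_W\Phi(x_W).\end{cases}\tag{2.1}$$

Our results hold for every measurable choice of global minimizers. For a fixed image we write $\mathcal E(\Phi,g)$.

We consider two families of potentials. The family $\mathcal A_p$ consists of all

$$\Phi(u)=\sum_{j=1}^q\vartheta_j|\langle a_j,u\rangle|^p,\qquad q\in\mathbb N,\quad \vartheta_j\ge0,\quad a_j\in\mathbb R^m .$$

This is the model of [12], with windows confined to $\Omega$, and with the filters and their number also free. The family $\mathcal A_{\rm cvx}\supset\mathcal A_1$ consists of all convex functions $\Phi:\mathbb R^m\to\mathbb R$.

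Throughout, $2d/N\le\rho\le1/2$. A partition of $\Omega$ into regions is *admissible* if at most $\rho n$ pairs of neighboring pixels belong to different regions. The class $\mathcal G_k(\rho)$ consists of the images $g\in[-1,1]^\Omega$ that agree with a polynomial of total degree less than $k$ on each region of some admissible partition.

The letters $C$ and $c$ denote positive constants that may change from line to line. They always satisfy $C,1/c\le L^\gamma$, where $\gamma$ depends only on $d,k,p$, and on $s$ in section 3.2. A hypothesis such as $\rho\le c$ refers to a sufficiently small constant of this kind.

Both families are invariant under $\Phi\mapsto\sigma^{-2}\Phi(\sigma\,\cdot)$. In proofs we therefore use *normalized units*, in which the noise level is one and images are bounded by $A=1/\sigma$.

We shall use the following form of Assouad's bound [17, Chapter 2]. If $v_1,\dots,v_r$ are orthogonal, $c\sigma\le\|v_j\|\le\sigma$, and $g=\sum_j\pm v_j$ with independent uniform signs, then every estimator has expected squared error at least $c\sigma^2r$. Taking $\lfloor\rho n/(2d)\rfloor$ single pixels gives a distribution on $\mathcal G_k(\rho)$ for which

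$$\frac1n\,\mathbb E\|\hat g(f)-g\|^2\ge c\sigma^2\rho\quad\text{for every estimator }\hat g. \tag{2.2}$$

Define $\alpha$ by (1.1), and put

$$\beta=(k-1+d/2)p-(d-1),\qquad\beta_+=\max(\beta,0).$$

Then $\alpha<1$ if and only if $\beta>0$, and

$$h^{-d}=\rho\,h^{2\beta_+/(2-p)}=\rho^\alpha\qquad\text{for }h=\rho^{-\alpha/d}. \tag{2.3}$$

A heuristic explains these exponents. A spline bump of degree $k-1$, width $h$, and norm one has $k$th differences of size $h^{1-k-d/2}$ on about $h^{d-1}$ pixels. Its penalty is therefore $h^{-\beta}$. The noise has a component of this size in every cube of side $h$, so reducing the error to $h^{-d}$ requires a weight of order $h^{\beta_+}$. Such a weight erases details of contrast up to $h^{\beta_+/(2-p)}$. Equation (2.3) balances the two errors.

## 3. Upper bounds for the $\ell_p$ model.

### 3.1. A single weight.

Let $Dx$ be the vector of all $k$th differences of $x$ along the coordinate axes whose stencils lie in $\Omega$. Let $\Phi_\vartheta\in\mathcal A_p$ be $\vartheta$ times the sum of the $p$th absolute powers of all such differences inside a window. The corresponding prior is

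$$R(x)=\vartheta\sum_jw_j|(Dx)_j|^p,\qquad 1\le w_j\le m .$$

**Proposition 3.1.** *There is $C_0=C_0(d,k,p)\ge1$ with the following property. Let $h\le N$ be a power of two, and set $\vartheta_h=C_0h^{\beta_+}\log_2^3(2h)$. There is a random variable $Z\ge0$ with $\mathbb EZ\le Cnh^{-d}$ such that*

$$\langle z,v\rangle\le\tfrac18\|v\|^2+\vartheta_h\|Dv\|_p^p+Z\qquad\text{for all }v\in\mathbb R^\Omega .$$

*Proof.* See Appendix A. ∎

**Theorem 3.2.** *In normalized units, let $\Phi=\Phi_{\vartheta_h}$. For all $g,u\in\mathbb R^\Omega$,*

$$n\,\mathcal E(\Phi,g)\le C\Big(\|u-g\|^2+\sum_j\min\big\{\vartheta_h|(Du)_j|^p,\ \vartheta_h^{2/(2-p)}\big\}+nh^{-d}\Big). \tag{3.1}$$

*Proof.* Put $x=x_\Phi(f)$ and $v=x-u$. Comparing the energies of $x$ and $u$ and using Proposition 3.1 gives

$$\tfrac12\|x-g\|^2\le\tfrac12\|u-g\|^2+\tfrac18\|v\|^2+R(u)+R(v)-R(u+v)+Z .$$

For real $a,b$, subadditivity implies $|a|^p+|b|^p-|a+b|^p\le2\min(|a|^p,|b|^p)$. Young's inequality gives

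$$2m\vartheta_h|b|^p\le\frac{b^2}{16\,d\,4^k}+C\vartheta_h^{2/(2-p)} .$$

Since $\|Dv\|^2\le d4^k\|v\|^2$, we obtain

$$R(u)+R(v)-R(u+v)\le\tfrac1{16}\|v\|^2+C\sum_j\min\big\{\vartheta_h|(Du)_j|^p,\vartheta_h^{2/(2-p)}\big\}.$$

Now use $\frac3{16}\|v\|^2\le\frac38\|x-g\|^2+\frac38\|u-g\|^2$ and take expectations. ∎

**Corollary 3.3.** *For every $\sigma\le1$ there is a weight $\vartheta$ such that*

$$\sup_{g\in\mathcal G_k(\rho)}\mathcal E(\Phi_\vartheta,g)\le C\sigma^2\rho^\alpha\log^6(1/\rho).$$

*Proof.* A difference of $g$ vanishes if its stencil lies in one region. Hence $Dg$ has at most $k\rho n$ nonzero entries. Apply (3.1) with $u=g$ and with $h$ the power of two in $[\rho^{-\alpha/d},2\rho^{-\alpha/d})$. Then $h\le N$, and (2.3) gives the claim. ∎

### 3.2. The critical exponent.

When $\beta=0$, one weight suppresses the noise at all scales. In the plane this happens for $p=1/k$.

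For $0<s\le k$ and $M\ge0$, define $\mathcal H_s(\rho,M)$ like $\mathcal G_k(\rho)$, but with $g(i)=G(i/N)$ on each region. Here $G:\mathbb R^d\to\mathbb R$ depends on the region, and its derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. Note that $\mathcal G_k(\rho)\subset\mathcal H_k(\rho,M)$. Put

$$\mathcal R=\min\Big\{\sigma^2,\ \sigma^2\rho+M^{\frac{2d}{2s+d}}\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s}{2s+d}}\Big\}.$$

**Theorem 3.4.** *Let $2\le d\le2k$, $p=2(d-1)/(2k-2+d)$, and $\vartheta=C_0\sigma^{2-p}\log_2^3(2N)$. For all $0<s\le k$, $M\ge0$, and $2d/N\le\rho\le1/2$,*

$$\sup_{g\in\mathcal H_s(\rho,M)}\mathcal E(\Phi_\vartheta,g)\le C\,\mathcal R\log^6(2N).$$

*Every estimator has worst-case mean squared error at least $c\mathcal R$ on this class.*

*Proof.* We use (3.1) with $h=N$. Define $H_0\in(0,\infty]$ by $H_0^{s+d/2}=\sigma N^s/M$, so that $\mathcal R=\sigma^2\min(1,\rho+H_0^{-d})$. The choice $u=g$ bounds the normalized error by $C\log^6(2N)$. For the upper bound we may thus assume $H_0\ge1$. Set $H=\min(H_0,N)$ and

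$$\delta=(M/\sigma)(H/N)^s\le H^{-d/2}.$$

Consider tensor-product splines of degree $k-1$ in each variable, with simple knots at $H\mathbb Z$. There is a linear quasi-interpolant onto this space that reproduces polynomials of degree less than $k$, and whose value at a point is bounded by $C$ times the supremum of its argument within distance $CH$ [16, Chapters 6 and 12].

For each region, let $S$ be the quasi-interpolant of $G(\cdot/N)/\sigma$. Let $P$ be the Taylor polynomial of that function, of degree $\lceil s\rceil-1$, at a given pixel. Within distance $CH$ of the pixel, both the function and $S$ differ from $P$ by at most $C\delta$. Markov's inequality on the knot cells bounds the axial derivatives of order $k-1$ of $S-P$ there by $C\delta H^{1-k}$. Since $DP=0$, and $S$ is of class $C^{k-2}$ when $k\ge2$, it follows that $|(DS)_j|\le C\delta H^{1-k}$. Moreover, $(DS)_j=0$ unless the stencil meets a knot hyperplane orthogonal to it. There are at most $Cn/H$ such stencils.

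Let $u$ equal the corresponding spline on each region. At most $k\rho n$ stencils meet more than one region. Thus (3.1) bounds the normalized error by

$$C\log^6(2N)\big(\delta^2+H^{-1}(\delta H^{1-k})^p+\rho+n^{-1}\big).$$

As $\beta=0$, each of the first two terms is at most $H^{-d}\le H_0^{-d}+n^{-1}$. Since $n^{-1}\le\rho$, the upper bound follows.

For the lower bound, (2.2) suffices if $H_0>N$. Otherwise put $H=\lceil H_0\rceil$. Take at least $cnH^{-d}$ disjoint smooth bumps of width $H$ and height $c\sigma H^{-d/2}$, centered at pixels. All their signed sums belong to the class, and Assouad's bound gives the error $c\sigma^2H^{-d}\ge c\sigma^2\min(1,H_0^{-d})$. Combine this with (2.2). ∎

*Remark 3.5.* For $d=k=2$, the theorem also applies to the $\ell_{1/2}$ model with the $3\times3$ cosine filters of [12]. Give equal weights to the five filters that have $(1,-2,1)$ as a tensor factor, and weight zero to the others. These five filters span the same space as the axial second differences in a window. Each response is therefore a bounded combination of such differences, and conversely, so (3.1) holds after enlarging $C_0$.

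## 4. Lower bounds for learned priors.

### 4.1. Test images.

In this section $\rho\le c$. In normalized units we write $x=x_\Phi(f)$ and $e=x-g$. We use two kinds of images, neither of which depends on $\Phi$.

*Dots.* Choose a set $Y$ of $\lfloor\rho n/(2d)\rfloor$ pixels such that the cubes $U_y$ of side $2L-1$ centered at $y\in Y$ are disjoint and lie in $\Omega$. This is possible for $\rho\le(4L)^{-d}$, and $|Y|\ge\rho n/(4d)$. The images $t1_Y$ with $|t|\le A$ belong to our class.

*Mosaics.* Let $T$ be the power of two in $[d/\rho,2d/\rho)$. The partition of $\Omega$ into cubic tiles of side $T$ is admissible. On the tile with first corner $i_0$, put

$$g(i)=\frac{A}{16mk^d}\sum_{|\nu|<k}X_\nu\Big(\frac{i-i_0}{T}\Big)^{\nu}. \tag{4.1}$$

The coefficients $X_\nu$ are uniform on $[-1,1]$ and independent, also between tiles. Thus $\|g\|_\infty\le A/(16m)$. Let $\mathcal E_{\rm mos}$ be the normalized loss of $\Phi$ for this distribution.

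The next lemma provides a direction in which we shall show that noise survives.

**Lemma 4.1.** *Let $h$ be an integer with $C\le h\le T/6$, and put $\varepsilon^2=h^d\mathcal E_{\rm mos}$. There are a cube $Q$ of side $h$, a partition of $Q$ into $J=J(d,k)$ cells $Q_l$, and polynomials $P_l$ of degree less than $k$, such that $\phi=\sum_l1_{Q_l}P_l$ has norm one and the following hold.*

(a) *The union $Q^+$ of the windows meeting $Q$ lies in one tile. On $Q^+$ we have $|P_l|\le Ch^{-d/2}$. The coefficients of $P_l$ in the monomials of (4.1) are bounded by $Ch^{-d/2}(T/h)^{k-1}$.*

(b) *If $W$ meets $Q_l$, then $\|(\phi-P_l)_W\|_\infty\le Ch^{1-k-d/2}$. Call a window irregular if it meets $Q$ but is not contained in a cell. There are at most $Ch^{d-1}$ irregular windows.*

(c) *If $\Gamma$ is the union of the irregular windows, then for the mosaic*

$$\mathbb E\|e\|_{Q^+}^2+h\,\mathbb E\|e\|_\Gamma^2\le C\varepsilon^2 .$$

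*Proof.* Take $k-1+d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent. Their box spline $B$ is the density of their linear combination with independent uniform coefficients in $[0,1]$. It has compact support, is polynomial of degree less than $k$ on the cells of a finite hyperplane arrangement, and is of class $C^{k-2}$ if $k\ge2$ [2, Chapter I]. Rescale it to have support in $(0,1)^d$.

The hyperplanes cut $[0,1]^d$ into $J$ closed polytopes, with polynomial pieces $B_l$. Assign each $i\in\{1,\dots,h\}^d$ to a polytope containing $i/h$. Put $P_l(i)=\gamma_hB_l(i/h)$, where $\gamma_h$ normalizes $\phi$. Convergence of Riemann sums gives $\gamma_h\le Ch^{-d/2}$ for $h\ge C$.

For $k\ge2$, the derivatives of $B-B_l$ up to order $k-2$ vanish on the $l$th polytope, and those of order $k-2$ are locally Lipschitz. Taylor's formula gives the first claim in (b). For $k=1$ that claim is immediate. An irregular window lies within distance $CL$ of a dilated hyperplane or of the boundary of $Q$, which gives the second claim.

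Now choose a tile on which the average of $\mathbb Ee_i^2$ is at most $\mathcal E_{\rm mos}$. The set $Q^+$ has side at most $3h\le T/2$, so at least $(T/2)^d$ of its translates lie in the tile. Each of them satisfies (a). The average of the left-hand side of (c) over these translates is at most

$$2^d(|Q^+|+h|\Gamma|)\,\mathcal E_{\rm mos}\le C\varepsilon^2 .$$

Hence one translate satisfies (c). ∎

For each window $W$ meeting $Q$, we fix an index $l(W)$ such that $W$ meets $Q_{l(W)}$. Unless $W$ is irregular, $\phi=P_{l(W)}$ on $W$.

### 4.2. The nonconvex $\ell_p$ model.

**Theorem 4.2.** *Let $0<p<1$ and $\kappa=k+(\beta+d)/(p(1-p))$. If $\rho\le c$ and $\sigma\le\rho^\kappa$, there is a distribution $\pi$ on $\mathcal G_k(\rho)$ such that*

$$\mathcal E(\Phi,\pi)\ge c\sigma^2\rho^\alpha\qquad\text{for all }\Phi\in\mathcal A_p .$$

*Proof.* By (2.2) we may assume $\beta>0$. Put $h=\lfloor\rho^{-\alpha/d}\rfloor$, and define $t$ by $10t^{2-p}=c_1h^\beta$, where $c_1\le1$ is a small constant fixed below. For $\rho\le c$ we have $C\le h\le T/6$ and $1\le t\le A$. Let $\pi$ give probability $1/2$ each to the image $t1_Y$ and to the mosaic.

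Normalize the filters by $\|a_j\|_1=1$, and put $\Theta=\sum_j\vartheta_j$. Then

$$|\Phi(u)-\Phi(u')|\le\Theta\|u-u'\|_\infty^p . \tag{4.2}$$

(i) Suppose that $\Theta\ge10t^{2-p}$, and let $g=t1_Y$. Put $\eta=(4m)^{-1/p}$. Assume that some $y\in Y$ satisfies $|z_y|\le1$ and $|e|\le\eta t$ on $U_y$. Let $\delta_y$ be the unit image at $y$. We have

$$\sum_{W\ni y}\Phi((\delta_y)_W)=\sum_j\vartheta_j\|a_j\|_p^p\ge\Theta .$$

By (4.2), replacing $x$ with $x-t\delta_y$ lowers $R$ by at least

$$\Theta t^p(1-2m\eta^p)=\Theta t^p/2\ge5t^2 .$$

It raises the data term by at most $\frac12(e_y-t-z_y)^2\le\frac92t^2$, contradicting minimality. Thus, for each $y\in Y$, we have $\|e\|_{U_y}\ge\eta t$ with probability at least $1/2$. The loss is at least $c\rho t^2\ge c\rho^\alpha$ by (2.3).

(ii) Suppose that $\Theta<c_1h^\beta$, and let $g$ be the mosaic. It suffices to show $\varepsilon\ge c$ in Lemma 4.1, so we assume $\varepsilon\le1$. Comparing $x$ with $x\pm\phi$ gives

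$$|\langle z-e,\phi\rangle|\le\tfrac12+\max_\pm\big(R(x\pm\phi)-R(x)\big).$$

In each window meeting $Q$, replace $\phi$ by $P_{l(W)}$. By (4.2) and Lemma 4.1(b), the total change is at most $C\Theta h^{-\beta}\le Cc_1$. We fix $c_1$ so that this is at most $1/10$. Concavity of $u\mapsto u^p$ on $[0,\infty)$ then yields

$$|\langle z-e,\phi\rangle|\le\tfrac35+\sum_{W\cap Q\ne\emptyset}\sum_j\vartheta_j\min\big\{|b_{jW}|^p,\ |b_{jW}|\,|\langle a_j,x_W\rangle|^{p-1}\big\}, \tag{4.3}$$

where $b_{jW}=\langle a_j,(P_{l(W)})_W\rangle$ and terms with $b_{jW}=0$ are omitted.

Fix one term, and write $b=b_{jW}$. By Lemma 4.1(a), $|b|\le C$, and the filter has response at least $c|b|T^{1-k}$ in modulus to one of the monomials in (4.1). Conditioning on the other coefficients shows that $\langle a_j,g_W\rangle$ has a density bounded by $CT^{k-1}/(A|b|)$.

Let $\tau\ge1$. If $|\langle a_j,g_W\rangle|\ge2\tau$ and $\|e\|_{Q^+}\le\tau$, then $|\langle a_j,x_W\rangle|\ge\tau$. The minimum in (4.3) therefore has expectation at most

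$$C\tau^{p-1}+|b|^p\min\Big\{1,\frac{C\tau T^{k-1}}{A|b|}\Big\}+C\tau^{-2}\le C\tau^{p-1}+C\Big(\frac{\tau T^{k-1}}A\Big)^p .$$

Choose $\tau=(A/T^{k-1})^p\ge1$. The double sum in (4.3) then has expectation at most

$$Ch^{\beta+d}(T^{k-1}/A)^{p(1-p)}\le C\rho^{p(1-p)}\le\tfrac1{10}.$$

Since $\mathbb E|\langle z,\phi\rangle|=\sqrt{2/\pi}>0.79$, we obtain $0.09\le\mathbb E|\langle e,\phi\rangle|\le C\varepsilon$. Hence $\mathcal E_{\rm mos}\ge ch^{-d}\ge c\rho^\alpha$. ∎

### 4.3. Convex models.

Let $\Phi\in\mathcal A_{\rm cvx}$, and take $p=1$ in the definitions of $\alpha$ and $\beta$. Thus $\beta=k-d/2$. The optimality condition for the lower-level problem is

$$r:=f-x=z-e=\sum_W\xi_W,\qquad\xi_W\in\partial\Phi(x_W), \tag{4.4}$$

where each $\xi_W$ is extended by zero outside $W$. We choose the family $(\xi_W)$ of least norm, which is a measurable function of $f$.

A general convex potential has no weight, so we define a substitute. Put $b=A/(8m)$, fix $\xi^0\in\partial\Phi(0)$, and let

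$$\Theta=\max\{\|\xi-\xi^0\|_1:\ \xi\in\partial\Phi(u),\ \|u\|_\infty\le b\}.$$

**Lemma 4.3.** *The average normalized loss on the two images $\pm A1_Y$ is at least $c\rho\min(\Theta,A)^2$.*

*Proof.* Use the same noise for both images, and mark the resulting quantities by $\pm$. By (4.4),

$$\sum_W\langle\xi_W^+-\xi_W^-,x_W^+-x_W^-\rangle=\langle e^--e^+,2A1_Y+e^+-e^-\rangle\le2A|Y|^{1/2}\|e^+-e^-\|. \tag{4.5}$$

All terms on the left are nonnegative.

Put $\Psi(u)=\Phi(u)-\Phi(0)-\langle\xi^0,u\rangle$. Then $\Psi\ge0$ everywhere, and $\Psi\le b\Theta$ on $[-b,b]^m$. Choose a point of this cube with a subgradient $\eta$ of $\Psi$ satisfying $\|\eta\|_1=\Theta$. Choose a position $w$ with $|\eta_w|\ge\Theta/m$.

Suppose that $y\in Y$ satisfies $|e^\pm|\le b$ on $U_y$, and let $W$ be the window that has $y$ at position $w$. The subgradient inequality for $\eta$ shows that one of $\Psi(x_W^\pm)$ is at least $A\Theta/m-2b\Theta$. The midpoint $\bar u$ of $x_W^+$ and $x_W^-$ lies in $[-b,b]^m$. By convexity,

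$$\langle\xi_W^+-\xi_W^-,x_W^+-x_W^-\rangle\ge2\big(\Psi(x_W^+)+\Psi(x_W^-)-2\Psi(\bar u)\big)\ge2(A/m-4b)\Theta=A\Theta/m .$$

If at least half of the points of $Y$ are of this kind, (4.5) gives $\|e^+-e^-\|\ge\Theta|Y|^{1/2}/(4m)$. Otherwise $\|e^+\|^2+\|e^-\|^2\ge b^2|Y|/2$. The claim follows in both cases. ∎

It remains to show that a potential with small $\Theta$ cannot denoise the mosaic. To remove the noise along $\phi$, the subgradients in some cell must react to that noise. We show that, by monotonicity, these reactions add up as the underlying polynomial varies, while their total is bounded in terms of $\Theta$.

**Lemma 4.4.** *Let $A\ge4m$, and let $h$ be an integer with $C\le h\le T/6$. If*

$$\Theta\le ch^\beta\qquad\text{and}\qquad(1+\Theta^2h^{d-2})\,h^{-d/2}(T/h)^{k-1}\le cA, \tag{4.6}$$

*then $\mathcal E_{\rm mos}\ge ch^{-d}$.*

*Proof.* We use Lemma 4.1, assume that $\varepsilon$ is below a small constant, and derive a contradiction.

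(i) *One cell reacts to the noise.* Put $\zeta=\langle z,\phi\rangle$ and $z'=z-2\zeta\phi$. Then $(g,z')$ has the same law as $(g,z)$. Call $(g,z)$ *good* if $g$ is a possible value of the mosaic, $1\le\zeta\le2$, and the errors for both inputs $g+z$ and $g+z'$ satisfy

$$\|e\|_{Q^+}\le\tfrac14,\qquad\|e\|_\Gamma\le h^{-1/2}. \tag{4.7}$$

Since $\mathbb P(1\le\zeta\le2)>0.13$, Lemma 4.1(c) shows that a pair is good with probability at least $1/10$. For either input of a good pair, $|x|\le b/2+1/4\le b$ on $Q^+$. Hence $\|\xi_W-\xi^0\|_1\le\Theta$ for every window meeting $Q$.

Define

$$F_l(f)=\sum_{W:\,l(W)=l}\langle\xi_W(f),(P_l)_W\rangle .$$

For a good pair, (4.4) and (4.7) give

$$\langle r(g+z)-r(g+z'),\phi\rangle\ge2\zeta-\tfrac12\ge\tfrac32 .$$

By Lemma 4.1(b), the left-hand side differs from $\sum_l\big(F_l(g+z)-F_l(g+z')\big)$ by at most $C\Theta h^{-\beta}\le1/2$. Consequently there is an index $l$ for which the set $\mathcal S$ of good pairs with

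$$F_l(g+z)\ge F_l(g+z')+1/J \tag{4.8}$$

has probability at least $1/(10J)$. Write $F=F_l$. Let $P$ be the image that equals $P_l$ on the tile containing $Q$ and vanishes elsewhere.

(ii) *The function $F$ is almost monotone and has bounded oscillation.* Let $(g_1,z)$ and $(g_2,z)$ be good, and choose inputs $f_i\in\{g_i+z,g_i+z'\}$. Denote by $\delta\xi_W$, $\delta r$, and $\delta e$ the values at $f_2$ minus those at $f_1$. For every image $v$,

$$\Big|\sum_{l(W)=l}\langle\delta\xi_W,v_W\rangle-\langle\delta r,1_{Q_l}v\rangle\Big|\le2\Theta\sum_{W\text{ irregular}}\|v_W\|_\infty . \tag{4.9}$$

Indeed, after inserting (4.4), the contributions of all other windows cancel.

We apply (4.9) to $v=P$ and to $v=\delta e$. In both cases $\|1_{Q_l}v\|\le1$, while $\|\delta r\|_Q\le\|z-z'\|+\frac12\le\frac92$. In both cases the last sum in (4.9) is at most $Ch^{d/2-1}$. For $v=P$ this follows from Lemma 4.1(a),(b). For $v=\delta e$, the sum is at most $m|\Gamma|^{1/2}\|\delta e\|_\Gamma$, and (4.7) applies. With $\omega=C(1+\Theta h^{d/2-1})\ge1$, we conclude that

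$$|F(f_2)-F(f_1)|\le\omega,\qquad\Big|\sum_{l(W)=l}\langle\delta\xi_W,(\delta e)_W\rangle\Big|\le\omega . \tag{4.10}$$

Suppose in addition that $g_2=g_1+\lambda P$ with $\lambda\ge\Delta:=2J\omega$. Monotonicity of $\partial\Phi$ gives

$$0\le\sum_{l(W)=l}\langle\delta\xi_W,(\lambda P+\delta e)_W\rangle\le\lambda\big(F(f_2)-F(f_1)\big)+\omega .$$

Therefore

$$F(f_2)\ge F(f_1)-1/(2J). \tag{4.11}$$

(iii) *Counting along a line.* Fix $(g,z)$, and put $g_j=g+j\Delta P$. If $i<j$ and both $(g_i,z)$ and $(g_j,z)$ lie in $\mathcal S$, then (4.8) and (4.11) imply

$$F(g_j+z)\ge F(g_j+z')+\frac1J\ge F(g_i+z)+\frac1{2J}.$$

By the first bound in (4.10), at most $1+2J\omega$ indices $j$ satisfy $(g_j,z)\in\mathcal S$.

Let $j_0$ be the smallest integer greater than $20J(1+2J\omega)$. For $1\le j\le j_0$, adding $j\Delta P$ translates the uniform coefficient vector in (4.1) by a vector of $\ell_1$-norm at most

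$$C\omega^2h^{-d/2}(T/h)^{k-1}/A .$$

This also bounds the total variation distance between the laws of $g_j$ and $g$. By (4.6), it is at most $1/(20J)$. Hence $\mathbb P((g_j,z)\in\mathcal S)\ge1/(20J)$ for each such $j$. The expected number of indices in question thus exceeds $1+2J\omega$, a contradiction. ∎

**Theorem 4.5.** *Let $\rho\le c$. In each of the following cases there is a distribution $\pi$ on $\mathcal G_k(\rho)$ for which the stated bound holds for all $\Phi\in\mathcal A_{\rm cvx}$.*

(a) *If $\sigma\le\rho^k$, then $\mathcal E(\Phi,\pi)\ge c\sigma^2\rho^{\min(1,\,d/(2k))}$.*

(b) *If $d=k=2$ and $\sigma\le1$, then $\mathcal E(\Phi,\pi)\ge c\sigma^2\rho\,\min(1/\sigma,1/\rho)^{1/2}$.*

*Proof.* The bound (2.2) covers (a) when $\beta\le0$, and (b) when $A<4m$. In the remaining cases, let $\pi$ give probability $1/2$ to the mosaic and $1/4$ to each of $\pm A1_Y$.

(a) Put $h=\lfloor\rho^{-1/(2k)}\rfloor$. Then $C\le h\le T/6$, $A\ge4m$, and $h^\beta\le A$. If the first condition in (4.6) fails, Lemma 4.3 gives the loss $c\rho h^{2\beta}\ge c\rho^{d/(2k)}$. If it holds, the left-hand side of the second condition is at most

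$$2h^{k-1-d/2}T^{k-1}\le C\rho^{1/2-k}\le C\rho^{1/2}A .$$

For $\rho\le c$, Lemma 4.4 applies and gives the loss $ch^{-d}\ge c\rho^{d/(2k)}$.

(b) Put $\mu=\min(A,1/\rho)$. If $\Theta\ge\mu^{1/4}$, Lemma 4.3 gives the claim. Otherwise let $h=\lceil C_1\rho^{-1/2}\mu^{-1/4}\rceil$ with a large constant $C_1$. For $\rho\le c$ we have $C_1\le h\le T/6$. Since $T<4/\rho$,

$$\frac{\Theta}{h}\le\frac{(\rho\mu)^{1/2}}{C_1}\le\frac1{C_1},\qquad\frac{(1+\Theta^2)T}{h^2}\le\frac{8\mu}{C_1^2}\le\frac{8A}{C_1^2}.$$

Thus (4.6) holds, and the loss is at least $ch^{-2}\ge c\rho\mu^{1/2}$. ∎

## 5. Comparison of the models.

Corollary 3.3 and Theorems 4.2 and 4.5(a) give the main result.

**Theorem 5.1.** *For $d,k\ge1$ and $0<p\le1$ there are numbers $\gamma$ and $\kappa$ with the following property. If $L\ge k+1$, $2d/N\le\rho\le L^{-\gamma}$, and $\sigma\le\rho^\kappa$, then*

$$L^{-\gamma}\sigma^2\rho^\alpha\ \le\ \inf_{\Phi\in\mathcal A_p}\ \sup_{g\in\mathcal G_k(\rho)}\mathcal E(\Phi,g)\ \le\ L^\gamma\sigma^2\rho^\alpha\log^6(1/\rho),$$

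*with $\alpha$ given by (1.1). For a suitable distribution on $\mathcal G_k(\rho)$, the optimal value of (2.1) obeys the same bounds. For $p=1$ one can take $\kappa=k$, and the statements remain true with $\mathcal A_{\rm cvx}$ in place of $\mathcal A_1$.*

In particular, the exponent is unchanged if the filter size grows like $\rho^{-o(1)}$. For $d=k=p=1$ and small $\rho$, the theorem extends the lower bound of [9] from total variation to all convex potentials and removes its logarithmic loss.

Table 1 lists the exponents of the three models in [12]. The first row is elementary. The $\ell_2$ model is linear in $f$, and $\lfloor\rho n/(2d)\rfloor$ dots with random positions and values $\pm1$ have covariance $\tau I$ with $\tau\ge\rho/(4d)$. Every linear estimator then has error at least $\sigma^2\tau/(\sigma^2+\tau)$, which is of order $\sigma^2$ for $\sigma^2\le\rho$.

**Table 1.** *The exponent $\alpha$ in the optimal error $\sigma^2\rho^\alpha$ for $d=2$ and small noise.*

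| Model | Constant pieces | Affine pieces | Quadratic pieces | Cubic pieces |
|---|---|---|---|---|
| $\ell_2$ | 0 | 0 | 0 | 0 |
| $\ell_1$, or all convex potentials | 1 | 1/2 | 1/3 | 1/4 |
| $\ell_{1/2}$ | 1 | 1 | 3/4 | 3/5 |
| All estimators | 1 | 1 | 1 | 1 |

On piecewise affine images, the best convex prior thus achieves asymptotically half of the possible gain in decibels, whereas the $\ell_{1/2}$ model achieves all of it. The $\ell_{1/2}$ model saturates in turn, one degree later.

*Example 5.2.* A gap already occurs at moderate noise. Let $d=s=2$, $M=1$, $\rho=4/N$, and $\sigma=N^{-1/2}$. By Theorem 3.4, the minimax error on $\mathcal H_2(\rho,1)$ is $N^{-2}$ up to logarithms, and the $\ell_{1/2}$ model attains it. By Theorem 4.5(b), for fixed $L$ and large $N$ every convex potential has worst-case error at least $cN^{-7/4}$.

*Remark 5.3.* Some restriction on $\sigma$ is necessary. Let $d=2$ and $g\in\mathcal G_k(\rho)$. Its rows and columns split into at most $\rho n+2N$ polynomial segments, each of variation at most $2k$. The total variation of $g$ is therefore at most $C\rho n$. Theorem 3.2 with first differences, $p=1$, and $h$ of order $\rho^{-1/2}$ gives the error $C\sigma\rho\log^3(1/\rho)$. This is nearly optimal when $\sigma$ is of order one. The polynomial gap thus opens only as the noise decreases, in agreement with the trend reported in [12].

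## 6. Conclusion and outlook.

For piecewise polynomial images and small noise, the exponent of the best error of a local $\ell_p$ prior is determined by $p$, the dimension, and the degree. Learning more filters of bounded size affects only constants and logarithmic factors. General convex potentials do no better than the $\ell_1$ model. For planar images, $\ell_{1/2}$ with second differences plays the role that total variation plays for first differences.

Several questions remain open. The results for $p<1$ concern global minimizers, and we give no efficient algorithm for computing them. The lower bounds use isolated pixels, so they do not cover classes in which all regions are large. Nor do they cover priors defined by minimizing over auxiliary fields, such as total generalized variation. Finally, we have not determined the exact rate between the small-noise regime of Theorem 5.1 and noise of order one.

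## Appendix A. Proof of Proposition 3.1.

We combine local polynomial approximation in $\ell_p$, in the manner of DeVore and Popov [7], with a discrete version of Alpert's multiwavelets [1]. For $k=p=1$ this is the familiar comparison of Haar coefficients with total variation; see [13]. No constant in this proof depends on $L$.

Let $\mathcal P$ be the space of polynomials of degree less than $k$ in each variable. For a dyadic cube $Q$, let $S(Q)$ be the sum of $|(Dv)_j|^p$ over the stencils contained in $Q$.

(i) We claim that, for $Q$ of side $H$, there is $P_Q\in\mathcal P$ with

$$\sum_Q|v-P_Q|^p\le CH^{1+(k-1)p}S(Q), \tag{A.1}$$

and that every $P\in\mathcal P$ satisfies

$$\max_Q|P|^p\le CH^{-d}\sum_Q|P|^p . \tag{A.2}$$

For $H\le k$ both claims are immediate, since $\mathcal P$ interpolates all data on $Q$.

For $H>k$, choose $k$ subintervals of $\{1,\dots,H\}$, each with at least $cH$ points, at mutual distances at least $cH$. For each axis, draw one node uniformly from each subinterval, all independently. Let $I_\nu$ be Lagrange interpolation at these nodes in the $\nu$th variable. Its basis polynomials are bounded by $C$ on $[1,H]$. Hence $\max_Q|P|^p$ is at most $C$ times the sum of $|P|^p$ over the $k^d$ grid nodes. Taking expectations proves (A.2).

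On a line $\mathcal L$ of $Q$ in direction $\nu$, summing the $k$th differences $k$ times shows that $v$ differs from a polynomial of degree less than $k$ by at most $H^{k-1}\sum_{\mathcal L}|(Dv)_j|$. The sum runs over the stencils in $\mathcal L$. As $p\le1$,

$$\max_{\mathcal L}|v-I_\nu v|^p\le CH^{(k-1)p}\sum_{\mathcal L}|(Dv)_j|^p .$$

Now evaluate the identity

$$v-I_1\cdots I_dv=\sum_{\nu=1}^dI_1\cdots I_{\nu-1}(v-I_\nu v)$$

at an independent uniform pixel of $Q$. The $\nu$th term is a combination, with bounded coefficients, of $k^{\nu-1}$ values of $v-I_\nu v$. Each value is taken on a random line in direction $\nu$, which equals any given line with probability at most $CH^{1-d}$. The expected $p$th absolute power is therefore at most $CH^{(k-1)p+1-d}S(Q)$. Multiplying by $H^d$ gives (A.1) for some choice of nodes.

(ii) Let $Q'$ be a child of a dyadic cube $Q$ of side $H$. By (A.1) and (A.2),

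$$\|P_{Q'}-P_Q\|_{Q'}^p\le CH^{dp/2-d}H^{1+(k-1)p}S(Q)=CH^\beta S(Q).$$

On a single pixel, $P_Q=v$. We may thus write $v-P_Q$ on $Q$ as a telescoping sum over all descendants of $Q$. The function $\|\cdot\|^p$ is subadditive, and the values of $S$ over one generation sum to at most $S(Q)$. With $\Lambda=\log_2(2h)$, we obtain

$$\|v-P_Q\|_Q^p\le C\Lambda h^{\beta_+}S(Q)\qquad\text{whenever }H\le h. \tag{A.3}$$

(iii) Let $V$ be the space of images that belong to $\mathcal P$ on every dyadic cube of side $h$. For a dyadic cube $Q$ of side between $2$ and $h$, let $V_Q$ consist of the images supported in $Q$ that belong to $\mathcal P$ on each child and are orthogonal to $\mathcal P$ on $Q$. Then

$$\mathbb R^\Omega=V\oplus\bigoplus_QV_Q$$

is an orthogonal decomposition. We have $\dim V\le k^dnh^{-d}$ and $\dim V_Q\le(2k)^d$, and there are at most $n$ cubes $Q$.

Denote the components of $v$ by $v^V$ and $v^Q$. Since $\|v^Q\|\le\|v-P_Q\|_Q$, summing (A.3) over at most $\Lambda$ generations gives

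$$\sum_Q\|v^Q\|^p\le C\Lambda^2h^{\beta_+}\|Dv\|_p^p . \tag{A.4}$$

(iv) Put $\lambda^2=4d\Lambda$ and

$$Z=4\|z^V\|^2+4\sum_Q(\|z^Q\|-\lambda)_+^2 .$$

For $a,t\ge0$ we have $at\le4a^2+t^2/16$. Distinguishing $t\ge16\lambda$ from $t<16\lambda$ also gives $\lambda t\le t^2/16+16\lambda^{2-p}t^p$. Therefore

$$\begin{aligned}\langle z,v\rangle&\le\|z^V\|\,\|v^V\|+\sum_Q\big((\|z^Q\|-\lambda)_++\lambda\big)\|v^Q\|\\&\le\tfrac18\|v\|^2+16\lambda^{2-p}\sum_Q\|v^Q\|^p+Z .\end{aligned}$$

By (A.4), this is the asserted inequality for a suitable $C_0$.

Finally, $(t-\lambda)_+^2\le4\exp((t^2-\lambda^2)/4)$ and $\mathbb E\exp(\|z^Q\|^2/4)=2^{(\dim V_Q)/2}$. Hence

$$\mathbb EZ\le4k^dnh^{-d}+Cn\exp(-d\Lambda)\le Cnh^{-d}.\qquad∎$$

## REFERENCES

[1] B. K. Alpert, *A class of bases in $L^2$ for the sparse representation of integral operators*, SIAM J. Math. Anal., 24 (1993), pp. 246–262.

[2] C. de Boor, K. Höllig, and S. Riemenschneider, *Box Splines*, Springer, New York, 1993.

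[3] J.-F. Cai and W. Xu, *Guarantees of total variation minimization for signal recovery*, Inf. Inference, 4 (2015), pp. 328–353.

[4] M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, Ann. Statist., 50 (2022), pp. 170–196.

[5] S. Chatterjee and S. Goswami, *Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees*, Ann. Statist., 49 (2021), pp. 2531–2551.

[6] Y. Chen, R. Ranftl, and T. Pock, *Insights into analysis operator learning: From patch-based sparse models to higher order MRFs*, IEEE Trans. Image Process., 23 (2014), pp. 1060–1072.

[7] R. A. DeVore and V. A. Popov, *Interpolation of Besov spaces*, Trans. Amer. Math. Soc., 305 (1988), pp. 397–414.

[8] D. L. Donoho and I. M. Johnstone, *Ideal spatial adaptation by wavelet shrinkage*, Biometrika, 81 (1994), pp. 425–455.

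[9] Z. Fan and L. Guan, *Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs*, Ann. Statist., 46 (2018), pp. 3217–3245.

[10] A. Goujon, S. Neumayer, and M. Unser, *Learning weakly convex regularizers for convergent image-reconstruction algorithms*, SIAM J. Imaging Sci., 17 (2024), pp. 91–115.

[11] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, in Proceedings of the 29th Conference on Learning Theory, 2016.

[12] K. Kunisch and T. Pock, *A bilevel optimization approach for parameter learning in variational models*, SIAM J. Imaging Sci., 6 (2013), pp. 938–983.

[13] D. Needell and R. Ward, *Stable image reconstruction using total variation minimization*, SIAM J. Imaging Sci., 6 (2013), pp. 1035–1058.

[14] M. Nikolova, *Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares*, Multiscale Model. Simul., 4 (2005), pp. 960–991.

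[15] V. Sadhanala, Y.-X. Wang, A. J. Hu, and R. J. Tibshirani, *Multivariate Trend Filtering for Lattice Data*, preprint, arXiv:2112.14758, 2021.

[16] L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press, Cambridge, 2007.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[18] M. Unser and S. Ducotterd, *Universal Architectures for the Learning of Polyhedral Norms and Convex Regularizers*, preprint, arXiv:2503.19190, 2025.

[19] T. Zhang, *Elementwise Error, Risk, and Level-Set Geometry for Two-Dimensional Total Variation Denoising*, preprint, arXiv:2611.40270, 2026.

[20] Y. Zhang, M. J. Wainwright, and M. I. Jordan, *Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators*, Electron. J. Stat., 11 (2017), pp. 752–799.
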